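# Strong Convergence and Sharp Parameter Conditions for a Halpern-Type Scheme for Possibly Inconsistent Split Feasibility Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Shehu's Halpern-type scheme for the split feasibility problem, with anchor weights $\alpha_n$ and steps $\lambda_n$, without assuming that the problem has a solution. The domain is $p$-uniformly convex and smooth. The data space is reflexive, strictly convex, smooth and $r$-uniformly smooth, with $1\le r\le2$ and $r<p$. Suppose that $\sum\alpha_n=\infty$ and $\lambda_n^{p/(p-r)}\prec\alpha_n\prec\lambda_n$, where $\prec$ is an averaged form of "little $o$". We prove that the iterates converge strongly to the Bregman projection of the anchor onto the set of least-residual points if this set is nonempty, and are unbounded otherwise. For operators from $L_p$ to $L_\nu$ (of dimensions at least two and three, with $r=\min\{\nu,2\}<p$) and bounded steps with $\lambda_{n+1}/\lambda_n\to1$, these conditions are also necessary for convergence on all problems having a least-residual point.

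## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Banach spaces $E_1$ and $E_2$, and let $A:E_1\to E_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [7] asks for
$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$
It is *consistent* if $\Omega=C\cap A^{-1}(Q)$ is nonempty. Byrne's CQ algorithm [6] was carried over to Banach spaces by Schöpfer, Schuster and Louis [13], and Wang [15] obtained strong convergence by a hybrid projection method.

Shehu [14] replaced the hybrid step by an anchor $u$. His scheme has weights $\alpha_n+\beta_n+\gamma_n=1$ and steps $t_n$. With $\lambda_n=\gamma_nt_n$, its two lines combine into
$$x_{n+1}=\Pi_CJ_1^{-1}\big(\alpha_nJ_1u+(1-\alpha_n)J_1x_n-\lambda_nA^*J_2(Ax_n-P_QAx_n)\big). \tag{2}$$
Here $J_1,J_2$ are the $p$-duality mappings of $E_1,E_2$, $\Pi$ is the Bregman projection and $P$ is the metric projection. Put $q=p/(p-1)$ and $\lambda^*=(q/(C_q\|A\|^q))^{1/(q-1)}$, with $C_q$ as in Lemma 2.1.

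**Theorem 1.1** (Shehu [14]). *Let $E_1,E_2$ be $p$-uniformly convex and uniformly smooth, let $u,x_1\in C$, and let $\Omega\ne\emptyset$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\inf t_n\le\sup t_n<\lambda^*$ and $0<\liminf\gamma_n\le\limsup\gamma_n<1$. Then $x_n\to\Pi_\Omega u$.*

Later variants with self-adaptive steps or inertia, such as [2, 12], also concern solvable problems. Measured data, however, often make (1) inconsistent. One then considers
$$R(x)=\operatorname{dist}(Ax,Q),\qquad d=\inf_{x\in C}R(x),\qquad S=\{x\in C:R(x)=d\}.$$
We call the elements of $S$ *least-residual points*. For a consistent problem, $S=\Omega$.

In Hilbert spaces the CQ operator with a small constant step is nonexpansive and has fixed point set $S$. So inconsistency is no obstacle to Halpern's method [16]. In the setting of Theorem 1.1 it is an obstacle.

**Example 1.2.** Take $p=4$, $E_1=C=\mathbb R$, $E_2=\ell_4^2$, $Ax=(x,x)$, $Q=\{(1,-1)\}$ and $u=0$. Then $S=\{0\}$, and (2) becomes
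$$x_{n+1}^3=(1-\alpha_n-2\lambda_n)x_n^3-6\lambda_nx_n .$$
Under the parameter conditions of Theorem 1.1 we have $0<\inf\lambda_n\le\sup\lambda_n<\infty$. Hence $|x_{n+1}|>|x_n|$ whenever $x_n\neq0$ is small, and $x_n\to0$ only if some iterate equals $0$. Every step is a finite-to-one map, so this happens for only countably many $x_1$.

**Question.** For exactly which parameters does (2) converge to $\Pi_Su$ when consistency is not assumed?

For nonnegative sequences, write $a_n\prec b_n$ if for every $\varepsilon>0$ there is $N$ such that
$$\sum_{k=m}^na_k\le\varepsilon\Big(1+\sum_{k=m}^nb_k\Big)\qquad(n\ge m\ge N).$$
This holds, for instance, if $a_n=o(b_n)$ or $\sum a_n<\infty$. When $E_2$ is $r$-uniformly smooth with $r<p$, Theorem 3.1 shows that the conditions
$$\sum\alpha_n=\infty,\qquad \lambda_n^{p/(p-r)}\prec\alpha_n\prec\lambda_n$$
are sufficient. Theorem 3.2 shows that they are necessary for operators from $L_p$ to $L_\nu$ (of dimensions at least two and three, with $r=\min\{\nu,2\}<p$), if the steps are bounded and $\lambda_{n+1}/\lambda_n\to1$. No regularity of $\{\alpha_n\}$ is assumed.

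The lower bound on $\alpha_n$ has no counterpart in Theorem 1.1. It is needed because the iterates can oscillate across $S$, and the oscillation can push them *along* $S$ by an amount of order $\lambda_n^{p/(p-r)}$ per step. The anchor must overcome this drift.

Scheme (2) is an iterative regularization method with regularization parameter $\alpha_n/\lambda_n$. Sufficient conditions for such methods are classical: see Bruck [5] for Hilbert spaces and Alber and Ryazantseva [1] for Banach spaces. So it is to be expected that *some* vanishing parameters work, and our contribution is the exact range. The closest results known to us are finite-dimensional. Helou and Simões [8] treat Euclidean subgradient steps under $\lambda_n^2=o(\alpha_n)$ and $\alpha_n=o(\lambda_n)$, which is the pointwise form of our condition for $p=2$, $r=1$. Amini and Yousefian [3] treat mirror descent on compact sets with a strongly convex kernel having a Lipschitz gradient. Stochastic Bregman projections for possibly inconsistent problems are studied in [19].

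Our proofs use three ideas from elsewhere. Trading Hölder smoothness for a small error is as in Nesterov [11]. Following the iterates from their last visit to a sublevel set is a standard device for subgradient methods, used for example in [8]. Drift along a set of minimizers caused by oscillation is known for nonconvex gradient descent; see Arora, Li and Panigrahi [4].

## 2. Preliminaries

Throughout, $2\le p<\infty$ and $1/p+1/q=1$. The space $E_1$ is smooth and $p$-uniformly convex, that is, its modulus of convexity is at least $c\epsilon^p$ for some $c>0$. The space $E_2$ is reflexive, strictly convex and smooth. This includes the spaces of Theorem 1.1. In (2) we take $u\in E_1$, $x_1\in C$, $\alpha_n\in(0,1)$ and $\lambda_n>0$.

The modulus of smoothness of $E$ is
$$\rho_E(\tau)=\sup\{\tfrac12(\|x+\tau y\|+\|x-\tau y\|)-1:\|x\|=\|y\|=1\}.$$
The space is *uniformly smooth* if $\rho_E(\tau)=o(\tau)$ as $\tau\to0$, and *$r$-uniformly smooth* if $\rho_E(\tau)\le K\tau^r$ for some $K$. We allow $r=1$, which is no restriction. For $1<\nu<\infty$, the space $L_\nu$ is $\max\{\nu,2\}$-uniformly convex and $\min\{\nu,2\}$-uniformly smooth. Also, $E_1^*$ is $q$-uniformly smooth. See [9] for these facts.

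The duality mapping $J_i$ is the Gâteaux derivative of $\frac1p\|\cdot\|^p$ on $E_i$. It satisfies $\langle J_ix,x\rangle=\|x\|^p$ and $\|J_ix\|=\|x\|^{p-1}$, and $J_1$ is a bijection onto $E_1^*$.

**Lemma 2.1** (Xu [17]). *There is $C_q>0$ such that, for all $\xi,\eta\in E_1^*$,*
$$\|\xi+\eta\|^q\le\|\xi\|^q+q\langle\eta,J_1^{-1}\xi\rangle+C_q\|\eta\|^q .$$

The Bregman distance on $E_1$ is
$$\Delta(x,y)=\tfrac1p\|y\|^p-\tfrac1p\|x\|^p-\langle J_1x,y-x\rangle.$$
Apply Lemma 2.1 with $\xi=J_1x$ in the inequality $\frac1p\|y\|^p\ge\langle\xi+\eta,y\rangle-\frac1q\|\xi+\eta\|^q$, and maximize over $\eta$. This gives
$$\Delta(x,y)\ge\frac\sigma p\|x-y\|^p,\qquad\sigma=C_q^{1-p}. \tag{3}$$
Direct expansion gives
$$\langle J_1y-J_1x,z-y\rangle=\Delta(x,z)-\Delta(y,z)-\Delta(x,y). \tag{4}$$
The point $\Pi_Cx$ minimizes $\Delta(x,\cdot)$ over $C$. The two projections satisfy (see [13])
$$\langle J_1x-J_1\Pi_Cx,z-\Pi_Cx\rangle\le0\ \ (z\in C),\qquad\langle J_2(y-P_Qy),z-P_Qy\rangle\le0\ \ (z\in Q). \tag{5}$$

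We use the notation
$$f=\tfrac1pR^p,\qquad f^*=\tfrac1pd^p,\qquad g(x)=A^*J_2(Ax-P_QAx),\qquad G=\Delta(u,\cdot).$$
The functions $R,f,G$ are nonnegative, convex and continuous, hence weakly lower semicontinuous. The function $R$ is $\|A\|$-Lipschitz, and $\|g(x)\|\le\|A\|R(x)^{p-1}$.

Put $w=Ax-P_QAx$ and write $Az-Ax=(Az-P_QAz)+(P_QAz-P_QAx)-w$. By (5) and Young's inequality,
$$\langle g(x),z-x\rangle\le R(x)^{p-1}\big(R(z)-R(x)\big)\le f(z)-f(x). \tag{6}$$
Thus $g(x)$ is a subgradient of $f$ at $x$. Set $D_f(y,x)=f(y)-f(x)-\langle g(x),y-x\rangle$.

Applying (5) to (2) and then using (4), we obtain for every $z\in C$
$$
\begin{aligned}
\Delta(x_{n+1},z)\le{}&(1-\alpha_n)\big(\Delta(x_n,z)-\Delta(x_n,x_{n+1})\big)\\
&+\alpha_n\big(G(z)-G(x_{n+1})\big)+\lambda_n\langle g(x_n),z-x_{n+1}\rangle .
\end{aligned}\tag{7}
$$

For $\lambda>0$, let $e(\lambda)$ be the least constant $e\ge0$ such that
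$$\lambda D_f(y,x)\le\frac{\sigma}{2p}\|y-x\|^p+e\,f(y)\qquad(x,y\in E_1), \tag{8}$$
with $e(\lambda)=\infty$ if there is none.

**Lemma 2.2.** *The following hold as $\lambda\to0$.*

(i) *If $E_2$ is $r$-uniformly smooth, $1\le r\le2$ and $r<p$, then $e(\lambda)=O(\lambda^\kappa)$, where $\kappa=p/(p-r)$.*

(ii) *If $E_2$ is uniformly smooth, then $e(\lambda)=o(\lambda^q)$.*

*Proof.* Put $w=Ax-P_QAx$ and $v=A(y-x)$. Since $f(y)\le\frac1p\|w+v\|^p$ and $-\langle J_2w,v\rangle\le\frac1p(\|w-v\|^p-\|w\|^p)$,
$$D_f(y,x)\le W(w,v):=\tfrac1p\big(\|w+v\|^p+\|w-v\|^p-2\|w\|^p\big).$$
Suppose that $\|w\|=1$ and $\|v\|=\tau\le1$. Write $\|w\pm v\|=1+\epsilon_\pm$. Then $|\epsilon_\pm|\le\tau$ and $\epsilon_++\epsilon_-\le2\rho_{E_2}(\tau)$. Since $(1+\epsilon)^p\le1+p\epsilon+c_p\epsilon^2$ on $[-1,1]$, we get
$$W(w,v)\le2\rho_{E_2}(\tau)+c_p\tau^2.$$
If instead $\|w\|=1$ and $\tau\ge\tau_0>0$, then $W(w,v)\le(1+1/\tau_0)^p\tau^p$. By homogeneity there are constants $L,L'$ such that, for all $w,v$,
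$$W(w,v)\le L\|w\|^{p-r}\|v\|^r+L'\|v\|^p .$$
In case (ii), by choosing $\tau_0$ small, we obtain this with $r=1$ and with $L$ arbitrarily small.

Put $s=\|y-x\|$. From $\|w\|\le R(y)+\|A\|s$ we deduce
$$D_f(y,x)\le L_1R(y)^{p-r}s^r+L_2s^p,\qquad L_1=2^pL\|A\|^r,$$
for some constant $L_2$. For $B\ge0$ and $c>0$ we have $\sup_{s\ge0}(Bs^r-cs^p)\le c^{1-\kappa}B^\kappa$. Therefore, once $\lambda L_2\le\sigma/(4p)$,
$$\lambda D_f(y,x)-\frac\sigma{2p}s^p\le\Big(\frac{4p}{\sigma}\Big)^{\kappa-1}(L_1\lambda)^\kappa R(y)^p .$$
This proves both assertions. $\square$

The next lemma is an averaged version of a well-known lemma of Xu [18].

**Lemma 2.3.** *Let $\sum\alpha_n=\infty$, $\phi_n\ge0$, $b_n\in\mathbb R$ and $\varepsilon>0$. Suppose that, for all $n\ge m\ge N$,*
$$\phi_{n+1}\le(1-\alpha_n)\phi_n+b_n,\qquad\sum_{k=m}^nb_k\le\varepsilon\Big(1+\sum_{k=m}^n\alpha_k\Big).$$
*Then $\limsup\phi_n\le4\varepsilon$.*

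*Proof.* If $m\ge N$ and $\phi_k>2\varepsilon$ for $m<k\le n$, summation gives
$$\phi_{n+1}\le\phi_m+2\varepsilon-\varepsilon\sum_{k=m+1}^n\alpha_k.$$
Hence $\phi_m\le2\varepsilon$ for infinitely many $m$. For large $n$, take the last such $m\le n$. The same inequality gives $\phi_{n+1}\le4\varepsilon$. $\square$

## 3. Main Results

**Theorem 3.1.** *Let $E_1$ be $p$-uniformly convex and smooth. Let $E_2$ be reflexive, strictly convex, smooth and $r$-uniformly smooth, where $1\le r\le2$ and $r<p$. Put $\kappa=p/(p-r)$. Let $\{x_n\}$ be generated by (2), and suppose that*

(a) $\sum\alpha_n=\infty$;

(b) $\alpha_n\prec\lambda_n$;

(c) $\lambda_n^\kappa\prec\alpha_n$.

*Then the following hold.*

(i) *If $S\ne\emptyset$, then $\{x_n\}$ converges strongly to $\Pi_Su$.*

(ii) *If $S=\emptyset$, then $\{x_n\}$ is unbounded.*

(iii) *If, in addition, $\{\alpha_n/\lambda_n\}$ is nonincreasing, then $R(x_n)\to d$, and $\|x_n\|\to\infty$ when $S=\emptyset$.*

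*If $E_2$ is uniformly smooth, (c) may be replaced by*

(c′) *$\lambda_n\to0$, and there is $K$ with $\sum_{k=m}^n\lambda_k^q\le K(1+\sum_{k=m}^n\alpha_k)$ for all $n\ge m$.*

*Proof.* Taking $m=n$ in the definition of $\prec$, we see that (c) implies $\lambda_n\to0$, and that (b) then implies $\alpha_n\to0$. Conditions (a) and (b) give $\sum\lambda_n=\infty$. Put $e_n=e(\lambda_n)$. By Lemma 2.2, under either (c) or (c′),
$$e_n=o(\lambda_n),\qquad e_n\prec\alpha_n .$$
We discard finitely many indices, so that $\alpha_n\le\frac12$ and $e_n\le\lambda_n$. By (6),
$$\langle g(x_n),z-x_{n+1}\rangle\le f(z)-f(x_{n+1})+D_f(x_{n+1},x_n).$$
Combining this with (7), (3) and (8), we get for all $z\in C$
$$
\begin{aligned}
\Delta(x_{n+1},z)\le{}&(1-\alpha_n)\Delta(x_n,z)+\alpha_n\big(G(z)-G(x_{n+1})\big)\\
&+\lambda_n\big(f(z)-f(x_{n+1})\big)+e_nf(x_{n+1}).
\end{aligned}\tag{9}
$$

**Step 1.** *If $\{x_n\}$ is bounded, then $R(x_n)\to d$.*

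Fix $\ell>f^*$ and $z\in C$ with $\delta:=\ell-f(z)>0$. Let $M$ be an upper bound for $G(z)$ and for all $G(x_n)$, $f(x_n)$ and $\Delta(x_n,z)$. Put $\epsilon_n=M(\alpha_n+e_n)$, so that $\epsilon_n\prec\lambda_n$. If $w$ is $z$ or one of the iterates, (9) gives
$$\Delta(x_{k+1},w)\le\Delta(x_k,w)+\lambda_k\big(f(w)-f(x_{k+1})\big)+\epsilon_k. \tag{10}$$
Suppose that $m$ is large and $f(x_{k+1})>\ell$ for $m\le k\le n$. Summing (10) with $w=z$ yields
$$\delta\sum_{k=m}^n\lambda_k\le M+\sum_{k=m}^n\epsilon_k\le M+\frac\delta2\Big(1+\sum_{k=m}^n\lambda_k\Big).$$
Hence
$$\sum_{k=m}^n\lambda_k\le 1+2M/\delta. \tag{11}$$
In particular, $f(x_m)\le\ell$ for infinitely many $m$.

For large $n$ with $f(x_{n+1})>\ell$, let $m\le n$ be the last index with $f(x_m)\le\ell$. Then $m\to\infty$ as $n\to\infty$. Summing (10) with $w=x_m$ gives
$$\Delta(x_{n+1},x_m)\le\sum_{k=m}^n\epsilon_k.$$
The right side tends to $0$ by (11) and $\epsilon_n\prec\lambda_n$. By (3) and the Lipschitz continuity of $R$, it follows that $\limsup R(x_n)\le(p\ell)^{1/p}$. Now let $\ell\downarrow f^*$.

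Consequently every weak cluster point of a bounded orbit belongs to $S$. As $E_1$ is reflexive, (ii) follows.

**Step 2.** *Proof of (i).*

Let $z=\Pi_Su$ and $\phi_n=\Delta(x_n,z)$. Since $f(x_{n+1})\ge f^*=f(z)$ and $e_n\le\lambda_n$, (9) gives
$$\phi_{n+1}\le(1-\alpha_n)\phi_n+b_n,\qquad b_n=\alpha_n\big(G(z)-G(x_{n+1})\big)+f^*e_n .$$
As $G\ge0$ and $e_n\prec\alpha_n$, Lemma 2.3 applies with $\varepsilon=G(z)+1$. So $\{x_n\}$ is bounded, and by Step 1 its weak cluster points lie in $S$.

The point $z$ minimizes $G$ on $S$, so weak lower semicontinuity gives $\liminf G(x_n)\ge G(z)$. Hence Lemma 2.3 applies with every $\varepsilon>0$. Thus $\phi_n\to0$, and $x_n\to z$ by (3).

**Step 3.** *Proof of (iii).*

The nonincreasing sequence $\theta_n=\alpha_n/\lambda_n$ tends to $0$, by (b) and $\sum\lambda_n=\infty$. Put $F_n=f+\theta_nG$ and $v_n=F_n(x_{n+1})\ge f(x_{n+1})$. Fix $\ell>f^*$. Whenever $v_k>\ell$, (9) and $e_k\le\lambda_k$ give
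$$\Delta(x_{k+1},z)\le(1-\alpha_k)\Delta(x_k,z)+\lambda_k\big(F_k(z)-\ell\big)+\ell e_k\qquad(z\in C). \tag{12}$$
If $f(z)<\ell$, the last two terms have sum at most $-c\lambda_k$ for some $c>0$ and all large $k$. Since $\sum\lambda_k=\infty$, we must have $v_k\le\ell$ infinitely often.

For large $n$ with $v_n>\ell$, let $m\le n$ be the last index with $v_{m-1}\le\ell$. For $m\le k\le n$ we have $v_k>\ell$ and
$$F_k(x_m)\le F_{m-1}(x_m)=v_{m-1}\le\ell.$$
Using (12) with $z=x_m$, we obtain $\Delta(x_{n+1},x_m)\le\ell\,\Theta_{n+1}$, where $\Theta_1=0$ and $\Theta_{k+1}=(1-\alpha_k)\Theta_k+e_k$. By Lemma 2.3, $\Theta_n\to0$. Since $f(x_m)\le\ell$, we conclude as in Step 1 that $R(x_n)\to d$.

Finally, a bounded subsequence of $\{x_n\}$ would have a weak cluster point in $S$. So $\|x_n\|\to\infty$ if $S=\emptyset$. $\square$

We say that the parameters $\{\alpha_n\},\{\lambda_n\}$ are *admissible for $(E_1,E_2)$* if (2) converges strongly to $\Pi_Su$ for all $A,C,Q$ with $S\ne\emptyset$ and all $u,x_1\in C$.

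**Theorem 3.2.** *Let $E_1$ be an $L_p$ space of dimension at least two, and let $E_2$ be an $L_\nu$ space of dimension at least three, where $1<\nu<\infty$ and $r:=\min\{\nu,2\}<p$. Let $\{\alpha_n\}\subset(0,1)$ be arbitrary, and let $\{\lambda_n\}$ be bounded with $\lambda_{n+1}/\lambda_n\to1$. Then the parameters are admissible for $(E_1,E_2)$ if and only if*
$$\sum\alpha_n=\infty\qquad\text{and}\qquad\lambda_n^{p/(p-r)}\prec\alpha_n\prec\lambda_n .$$
*The equivalence remains true if only operators with norm below a prescribed positive number are considered.*

*Proof.* Sufficiency is Theorem 3.1. Suppose that the parameters are admissible.

Disjointly supported unit vectors span isometric copies of $\ell_p^2$ in $E_1$ and of $\ell_\nu^3$ in $E_2$. The first copy is the range of a norm-one projection, through which we extend operators defined on it. We shall take $C\subset\ell_p^2$.

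By (2), the point $x_{n+1}$ minimizes
$$\tfrac1p\|x\|^p-\big\langle\alpha_nJ_1u+(1-\alpha_n)J_1x_n-\lambda_ng(x_n),\,x\big\rangle$$
over $C$. This involves only restrictions of functionals to $\ell_p^2$. By (6), the restriction of $g(x)$ is the gradient of $f|_{\ell_p^2}$ wherever that gradient exists. We may therefore compute in coordinates $x=(s,y)$. In each construction below, $\|A\|$ can be taken arbitrarily small.

**Step 1.** *Necessity of (a) and (b).*

Take $C=\mathbb R\times\{0\}$, $x_1=(1,0)$, and write $x_n=(s_n,0)$.

If $Q=E_2$ and $u=0$, then $s_n^{p-1}=\prod_{k<n}(1-\alpha_k)$. Convergence to $\Pi_Su=0$ forces (a).

Next let $Q=\{0\}$, $u=(1,0)$ and $\omega=\|Au\|^p\in(0,1]$. Then $S=\{0\}$, and $\eta_n=|s_n|^{p-2}s_n$ satisfies
$$\alpha_k(1-\eta_k)=\eta_{k+1}-\eta_k+\omega\lambda_k\eta_k .$$
By admissibility, $\eta_n\to0$. If $|\eta_k|\le\varepsilon\le\frac12$ for $k\ge m$, summation gives
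$$\tfrac12\sum_{k=m}^n\alpha_k\le2\varepsilon+\varepsilon\sum_{k=m}^n\lambda_k.$$
This proves (b). As $\{\lambda_n\}$ is bounded, it also shows that $\alpha_n\to0$.

**Step 2.** *An inconsistent problem.*

Define $B:\mathbb R^2\to\ell_\nu^2$ by
$$B(s,y)=(s,y)\ \text{ if }\nu\le2,\qquad B(s,y)=2^{-1/\nu}(s+y,\,s-y)\ \text{ if }\nu>2.$$
The function $N(t)=\|B(1,t)\|$ is even, convex and $C^1$. It satisfies $N(0)=1$, $N(t)>1$ for $t\ne0$, and $|N'|\le1$. Moreover,
$$N'(t)\sim a_0t^{r-1}\qquad(t\downarrow0),$$
where $a_0=1$ if $\nu\le2$ and $a_0=\nu-1$ if $\nu>2$. Hence
$$\psi(t):=tN'(t)-N(t)+1\ge0,\qquad\psi(t)\sim a_0(1-1/r)|t|^r\quad(t\to0). \tag{13}$$

For small $\epsilon,\delta>0$, to be chosen below, put
$$A(s,y)=\epsilon\,(B(s,y),s),\qquad Q=\{(v,c)\in\ell_\nu^2\times\mathbb R:c\ge\|v\|+\epsilon\}\subset\ell_\nu^3,$$
$$C=[1,1+\delta]\times\mathbb R,\qquad u=(1,0).$$

If $\|v\|>|c|$, the distance in $\ell_\nu^3$ from $(v,c)$ to the cone $\{(v',c'):c'\ge\|v'\|\}$ equals $2^{1/\nu-1}(\|v\|-c)$. Indeed, every point of the cone satisfies
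$$\|v\|-c\le\|v-v'\|+|c-c'|\le2^{1-1/\nu}\|(v-v',c-c')\|,$$
and equality holds for $c'=(\|v\|+c)/2$, $v'=c'v/\|v\|$. It follows that, for $s>\frac12$,
$$f(s,y)=\frac\omega pH(s,y)^p,\qquad H(s,y)=1+s\big(N(y/s)-1\big),\qquad\omega=(2^{1/\nu-1}\epsilon)^p .$$
Thus $d>0$, $S=[1,1+\delta]\times\{0\}$ and $\Pi_Su=u$.

Write $x_n=(s_n,y_n)$, and put
$$\xi_n=s_n^{p-1}-1,\qquad\eta_n=|y_n|^{p-2}y_n,\qquad\bar\xi=(1+\delta)^{p-1}-1.$$
We have $\partial_sH=-\psi(y/s)\le0$ and $\partial_yH=N'(y/s)$. The minimization defining $x_{n+1}$ separates in the two coordinates, and gives
$$\xi_{n+1}=\min\big\{\bar\xi,\ (1-\alpha_n)\xi_n+\omega\lambda_nH(x_n)^{p-1}\psi(y_n/s_n)\big\}, \tag{14}$$
$$\eta_{n+1}=(1-\alpha_n)\eta_n-\omega\lambda_nH(x_n)^{p-1}N'(y_n/s_n). \tag{15}$$

**Step 3.** *A persistent oscillation.*

For $y\ne0$, write
$$H(s,y)^{p-1}N'(y/s)=a_0\,\chi(s,y)\,|y|^{r-1}\operatorname{sgn}y.$$
Then $\chi(s,y)\to1$ as $(s,y)\to(1,0)$. Put
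$$\vartheta=\frac{r-1}{p-1}\in(0,1),\qquad h_n=(a_0\omega\lambda_n)^{(p-1)/(p-r)},\qquad\zeta_n=\frac{|\eta_n|}{h_n}.$$
Since $h_n^{1-\vartheta}=a_0\omega\lambda_n$, (15) gives, for $y_n\ne0$,
$$\zeta_{n+1}=\frac{h_n}{h_{n+1}}\,\big|\chi(x_n)\zeta_n^\vartheta-(1-\alpha_n)\zeta_n\big|. \tag{16}$$

The function $T(\zeta)=\zeta^\vartheta-\zeta$ is concave on $[0,1]$, positive on $(0,1)$, and has maximum less than $1$. Fix $\zeta_+\in(\max T,1)$. Then fix $\zeta_-\in(0,\zeta_+)$ so small that $T(\zeta_-)>\zeta_-$ and $T(\zeta_+)>\zeta_-$. The map $T$ sends $I=[\zeta_-,\zeta_+]$ into its interior. By compactness there is $\delta_0>0$ such that
$$k\big(\chi\zeta^\vartheta-(1-\alpha)\zeta\big)\in I\quad\text{whenever }\zeta\in I\text{ and }|k-1|,\,|\chi-1|,\,|\alpha|\le\delta_0. \tag{17}$$

We now make three choices, in this order.

1. Using (13), choose $\delta,c_1>0$ such that $|\chi(s,y)-1|\le\delta_0$ and $\psi(y/s)\ge c_1|y|^r$ for $1\le s\le1+\delta$ and $0<|y|\le\delta$.
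2. Choose $\epsilon$ so small that $h_n\le\delta^{p-1}$ and $2^p\omega\lambda_n\le1-\alpha_n$ for all $n$. This is possible because $\{\lambda_n\}$ is bounded and $\sup\alpha_n<1$.
3. Choose $n_0$ such that $\alpha_n\le\delta_0$ and $|h_n/h_{n+1}-1|\le\delta_0$ for $n\ge n_0$.

If $n\ge n_0$ and $\zeta_n\in I$, then $0<|y_n|\le\delta$. So $\zeta_{n+1}\in I$, by (16) and (17).

It remains to make the orbit enter $I$ at time $n_0$. Take $x_1=(1,y_1)$. The number $\zeta_{n_0}$ depends continuously on $y_1$ and vanishes for $y_1=0$. Since $H(s,y)\le1+|y|$ and $|N'|\le1$, (15) gives
$$|\eta_{n+1}|\ge(1-\alpha_n)|\eta_n|-2^{p-1}\omega\lambda_n(1+|\eta_n|)\ge\frac{1-\alpha_n}2\big(|\eta_n|-1\big).$$
Hence $\zeta_{n_0}\to\infty$ as $y_1\to\infty$. By the intermediate value theorem, some $y_1$ gives $\zeta_{n_0}\in I$. For this starting point, $\zeta_n\in I$ for all $n\ge n_0$.

**Step 4.** *Necessity of (c).*

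For $n\ge n_0$ we have $|y_n|^r\ge(\zeta_-h_n)^{r/(p-1)}$, which is a positive constant times $\lambda_n^{r/(p-r)}$. Since $H\ge1$ and $1+r/(p-r)=\kappa$, (14) gives a constant $c_2>0$ with
$$\xi_{n+1}\ge\min\big\{\bar\xi,\ (1-\alpha_n)\xi_n+c_2\lambda_n^\kappa\big\}\qquad(n\ge n_0). \tag{18}$$
By admissibility, $x_n\to u$, so $\xi_n\to0$. Let $0<\varepsilon<\bar\xi$, and let $m\ge n_0$ be so large that $0\le\xi_k\le\varepsilon$ for $k\ge m$. Then (18) gives
$$c_2\lambda_k^\kappa\le\xi_{k+1}-\xi_k+\varepsilon\alpha_k\qquad(k\ge m).$$
Summing, we get $c_2\sum_{k=m}^n\lambda_k^\kappa\le\varepsilon(1+\sum_{k=m}^n\alpha_k)$. This is (c). $\square$

**Remark 3.3.** Steps 2 and 3 and inequality (18) use only that $\alpha_n\to0$, that $\{\lambda_n\}$ is bounded, and that $\lambda_{n+1}/\lambda_n\to1$. Suppose also that $\lambda_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n=o(\lambda_n^\kappa)$. Then $y_n\to0$, and (18) gives $\xi_{n+1}\ge\min\{\bar\xi,\xi_n+\alpha_n\}$ for large $n$. Hence $x_n\to(1+\delta,0)$. The iterates converge to the point of $S$ *farthest* from the anchor, although the anchor itself belongs to $S$.

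**Corollary 3.4.** *Let $\alpha_n=(n+1)^{-a}$ and $\lambda_n=\lambda(n+1)^{-b}$, where $a,\lambda>0$ and $b\ge0$.*

(i) *For the spaces of Theorem 3.2, the parameters are admissible if and only if*
$$b<a\le1\quad\text{and}\quad a<\frac{p}{p-r}\,b.$$

(ii) *For fixed $p\ge2$, the parameters are admissible for every pair of $p$-uniformly convex and uniformly smooth spaces if and only if*
$$b<a\le1\quad\text{and}\quad a\le qb.$$

*Proof.* Condition (a) means $a\le1$. Given this, (b) means $b<a$ and (c) means $a<\kappa b$. This proves (i).

In (ii), the stated inequalities imply (a), (b) and (c′), so they are sufficient. Conversely, for $1<\nu<2$ the space $\ell_\nu^3$ is uniformly smooth and $2$-uniformly convex, hence $p$-uniformly convex. Apply (i) to $(\ell_p^2,\ell_\nu^3)$ and let $\nu\downarrow1$. $\square$

For consistent problems, condition (c) is not needed. The following proposition contains Theorem 1.1 and prepares a step rule that covers both cases.

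**Proposition 3.5.** *Suppose that $\Omega\ne\emptyset$, $\sum\alpha_n=\infty$, $\alpha_n=o(\lambda_n)$ and $\limsup\lambda_n<\lambda^*$. Then (2) converges strongly to $\Pi_\Omega u$.*

*Proof.* Put $z=\Pi_\Omega u$, $\phi_n=\Delta(x_n,z)$, $R_n=R(x_n)$ and $\tau_n=\|x_{n+1}-x_n\|$. Choose $\mu\in(0,1)$ such that $\lambda_n\le\mu^2\lambda^*$ for large $n$. By (6) and Young's inequality,
$$
\begin{aligned}
\lambda_n\langle g(x_n),z-x_{n+1}\rangle&\le-\lambda_nR_n^p+\lambda_n\|A\|R_n^{p-1}\tau_n\\
&\le-\lambda_nR_n^p+\frac{\mu\sigma}p\tau_n^p+\lambda_n\Big(\frac{\lambda_n}{\mu\lambda^*}\Big)^{q-1}R_n^p\\
&\le-(1-\mu^{q-1})\lambda_nR_n^p+\frac{\mu\sigma}p\tau_n^p .
\end{aligned}
$$
Insert this in (7), and use (3), $\alpha_n\to0$ and $R_{n+1}^p\le2^p(R_n^p+\|A\|^p\tau_n^p)$. For some $c>0$ and all large $n$,
$$\phi_{n+1}\le(1-\alpha_n)\phi_n+\alpha_n\big(G(z)-G(x_{n+1})\big)-c\lambda_n\big(f(x_n)+f(x_{n+1})\big). \tag{19}$$

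Let $\varepsilon>0$. The set $\{x\in C:G(x)\le G(z)-\varepsilon\}$ is weakly compact and disjoint from $\Omega$, so $f$ is bounded away from zero on it. Hence there is $M$ with
$$G(z)-G(x)\le\varepsilon+Mf(x)\qquad(x\in C).$$
Since $M\alpha_n\le c\lambda_n$ for large $n$, (19) gives $\phi_{n+1}\le(1-\alpha_n)\phi_n+\varepsilon\alpha_n$. Lemma 2.3 and (3) complete the proof. $\square$

**Corollary 3.6.** *Fix $0<\bar\lambda<\lambda^*$ and $1/q<b<1$. In (2) take*
$$\alpha_n=\frac1{n+1},\qquad m_n=\min_{k\le n}R(x_k)^p,\qquad\lambda_n=\min\big\{\bar\lambda,\ ((n+1)m_n)^{-b}\big\},$$
*with $\lambda_n=\bar\lambda$ if $m_n=0$. Then $x_n\to\Pi_Su$ if $S\ne\emptyset$, and $\{x_n\}$ is unbounded if $S=\emptyset$. If the problem is consistent, then moreover $\inf\lambda_n>0$.*

*Proof.* Since $m_n\le m_1$, we always have $\alpha_n=o(\lambda_n)$. If $\inf m_n>0$, then $\lambda_n^q=O(n^{-qb})=o(\alpha_n)$, and Theorem 3.1 applies with $r=1$. This settles the case $d>0$.

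Suppose that $d=0$ and $S=\emptyset$. A bounded orbit would have $\inf m_n>0$, by weak compactness. This contradicts Theorem 3.1(ii).

Finally, let $\Omega\ne\emptyset$. Proposition 3.5 gives convergence. Multiplying (19) by $n+1$ and summing, we find that
$$\sum_{k\le n}(k+1)\lambda_kf(x_k)=O(n).$$
The sequence $\lambda_km_k=\min\{\bar\lambda m_k,(k+1)^{-b}m_k^{1-b}\}$ is nonincreasing, and $f(x_k)\ge m_k/p$. Hence $(n+1)\lambda_nm_n$ is bounded. With $X_n=(n+1)m_n$, this quantity equals $\min\{\bar\lambda X_n,X_n^{1-b}\}$. So $\{X_n\}$ is bounded, and $\inf\lambda_n>0$. $\square$

## 4. An Application

Given $y\in E_2$, consider the constrained linear equation
$$Ax=y,\qquad x\in C.$$
This is (1) with $Q=\{y\}$. It is treated in [14] for $y\in A(C)$. We allow arbitrary data.

**Corollary 4.1.** *Let $E_1,E_2$ and $\kappa$ be as in Theorem 3.1, with $E_2$ uniformly convex. Let $1/\kappa<b<1$, $x_1\in C$ and*
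$$x_{n+1}=\Pi_CJ_1^{-1}\Big(\frac n{n+1}J_1x_n-\frac1{(n+1)^b}A^*J_2(Ax_n-y)\Big).$$
*Then $Ax_n\to P_{\overline{A(C)}}\,y$ in norm. If $\|Ax-y\|$ attains its infimum on $C$, then $\{x_n\}$ converges strongly to the minimizer of least norm. Otherwise $\|x_n\|\to\infty$.*

*Proof.* Apply Theorem 3.1 with $u=0$, noting that $\Delta(0,x)=\frac1p\|x\|^p$ and that $\alpha_n/\lambda_n=(n+1)^{b-1}$ decreases. By part (iii), $\{Ax_n\}$ is a minimizing sequence for the distance from $y$ to the closed convex set $\overline{A(C)}$. In a uniformly convex space such a sequence converges to the nearest point. $\square$

For $C=E_1$, the limit is the value at $y$ of the metric generalized inverse of $A$. Mathé and Hofmann [10] prove this dichotomy between convergence and blow-up for exact Tikhonov minimizers, in more general spaces. Their iterative methods require a linear metric projection onto the null space of $A$ and a smallness condition. Corollary 4.1 needs neither.

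**Example 4.2.** Let $E_1=E_2=L_4[0,1]$, let $C$ be the cone of nonnegative functions, and let $A$ be an integral operator with a nonzero continuous kernel. Here $p=4$, $r=2$ and $\kappa=2$. The iteration is given pointwise by
$$x_{n+1}=\Big[\frac n{n+1}\,x_n^3-\frac1{(n+1)^b}A^*\big((Ax_n-y)^3\big)\Big]_+^{1/3}.$$
For $\frac12<b<1$, the conclusions of Corollary 4.1 hold for every $y\in L_4[0,1]$. No estimate of $\|A\|$ is required.

**Remark 4.3.** The results compare with [14] as follows.

1. The consistency assumption is removed for the same iteration. The rule of Corollary 3.6 does not need to know whether the problem is consistent, and its steps stay bounded away from zero when it is.
2. The parameter conditions are exact in the setting of Theorem 3.2. For power sequences they are exact over the whole class of spaces in Theorem 1.1, by Corollary 3.4(ii).
3. Uniform smoothness of $E_1$ is not needed, and $E_2$ need only be reflexive, strictly convex and smooth, since $r=1$ is allowed.
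4. We do not claim that (c) is necessary for irregular steps, or for each individual pair of spaces outside Theorem 3.2.
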